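# A Second-Moment Theory for Offline Decision Making without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

General complexity measures for offline decision making either leave a factor $\log|\mathcal M|$ between their upper and lower bounds or need a convex model class $\mathcal M$. This paper treats arbitrary classes with bounded likelihood ratios through the *Hidden Loss Coefficient* (HLC), which is computed from pairwise inner products of single-observation likelihood ratios. Our main tool is a converse to the second-moment method: whenever that method fails to show that a set of models is indistinguishable from a reference distribution, an explicit test distinguishes them with a constant factor more data. It follows that HLC determines the instance-dependent cost of certifying a decision up to constants, for every loss and at every confidence level. We then give an algorithm, Decide and Refute (DAR), for which HLC characterizes the minimax learnability of off-policy evaluation and optimal-policy identification. The remaining gap is at most quadratic, regardless of the numbers of models, policies and observations, and is also at most a factor $\sqrt{\log|\mathcal M|}$. Neither exponent can be improved for this coefficient.

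## 1 Introduction

In *offline decision making*, a learner must act on logged data whose collection it did not control. Off-policy evaluation (OPE) and offline reinforcement learning (RL) are the main examples. Mao and Zhang (2024) placed these problems in one framework, Decision Making with Offline Feedback (DMOF), and asked for a measure of their learnability. Their Offline Estimation Coefficient (OEC) gives both upper and lower bounds, but the two use different parameters, and only the upper bound contains $\log|\mathcal M|$.

Later work narrowed gaps of this kind for convex classes (Chen et al., 2024; Di et al., 2026). Convexity is a serious restriction in RL. Most model classes lack it, and even on a convex set of transition kernels the value of a policy is nonlinear. This leads to our first question.

> *Does a quantity computed from single observations characterize learnability without convexity and without the size of the class?*

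The same factor $\log|\mathcal M|$ affects instance-dependent bounds. Before deploying a policy, one must rule out every model under which it performs badly. Two-point lower bounds consider these models one at a time, while union bounds pay for all of them. The truth can lie strictly in between, which leads to our second question.

> *How much data is needed, up to a constant factor, to certify a decision at a given instance?*

We answer the second question for every loss, and the first for evaluation and identification problems. Both answers assume that likelihood ratios of single observations are bounded by a constant $\beta$. Our contributions are as follows.

1. We show that the second-moment method is always tight against a fixed reference distribution (Theorem 1). This has two consequences.
   - (Theorem 2) DAR achieves loss HLC, with a data-dependent certificate, for any loss function.
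   - (Theorem 3) HLC is the best certifiable loss at each instance, up to a factor $O(\beta)$ in sample size.
2. We prove minimax lower bounds in terms of the same coefficient (Theorem 4), and show that the exponents in the remaining gap are sharp (Proposition 2).

**Table 1.** Summary of results. In each row, $N$ is the sample size at which the relevant coefficient reaches the target accuracy. Constants depend on $\beta$, and the minimax rows are at constant confidence.

| Task | Lower bound | Upper bound | Location |
|---|---|---|---|
| Certification at an instance, any loss | $N$ | $O(N)$ | Theorem 3 |
| Minimax, metric loss, any class | $\Omega(N)$ | $O(N^2)$ | Corollary 1 |
| Minimax, metric loss, finite class | $\Omega(N)$ | $O(N\sqrt{\log\lvert\mathcal M\rvert})$ | Corollary 1 |

### 1.1 Organization of This Paper

Section 2 introduces overlaps and energy, and Section 3 defines the framework and HLC. Section 4 presents the test and the algorithm. Section 5 gives the instance-dependent characterization and discusses fast rates. Section 6 contains the lower bounds, and Section 7 concludes. All proofs are in the appendices.

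### 1.2 Related Works

**Complexity Measures for Decision Making.** The Decision-Estimation Coefficient of Foster et al. (2021) motivated the OEC, and its bounds also differ by an estimation term. Chen et al. (2024) reduce that gap to a polynomial one for convex classes. Di et al. (2026) characterize convex Gaussian offline bandits with $K$ actions up to $\log\log K$ factors. They also show that their modulus can vanish on a non-convex class with positive risk, and they treat unions of classes through a quantity defined by $n$-sample posteriors. For affine functionals on convex classes, two-point bounds are tight (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Where they apply, these last results are sharper than our minimax bound.

**The Second-Moment Method.** Bounding the $\chi^2$-divergence of a mixture is the standard way to prove testing lower bounds (Ingster and Suslina, 2003; Paninski, 2008). Matching tests are usually designed for each problem separately, as in Valiant and Valiant (2017). We are not aware of an earlier converse for arbitrary alternatives. Ours uses reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), which Liu et al. (2020) applied to information-theoretic converses. It also uses the classical first-order condition for an energy-minimizing measure.

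**Statistical Queries.** Pairwise correlations also govern statistical-query algorithms and low-degree tests (Feldman et al., 2017; Brennan et al., 2021). DAR borrows its outer loop from Feldman (2017), who updates a reference distribution whenever it is refuted and bounds the number of updates by a KL radius. Our bounds apply to unrestricted algorithms.

**Instance-Dependent Certification.** Validating a proposed policy on held-out data is the protocol of Thomas et al. (2015). Our benchmark requires validity on the whole class and measures performance at one instance, following Cai et al. (2013).

## 2 Preliminaries on Overlaps and Energy

Let $\mathcal X$ be countable, and let $\rho$ be a reference distribution on it. For a model $M$ whose observation law $P_M$ has bounded density with respect to $\rho$, set $u_M=P_M/\rho-1$. The *overlap* of two models is

$$\langle M,M'\rangle_\rho=\mathbb E_\rho[u_Mu_{M'}]=\mathbb E_{P_M}[u_{M'}].$$

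In particular, $\langle M,M\rangle_\rho=\chi^2(P_M\|\rho)$. All priors in this paper are finitely supported, and we write $P^n_\mu=\mathbb E_{M\sim\mu}P_M^{\otimes n}$.

**Definition 1 (Energy).** For real $N\ge0$, a prior $\mu$ and a set of models $S$, let

$$\mathcal E_N(\mu;\rho)=\mathbb E_{(M,M')\sim\mu\otimes\mu}\,e^{N\langle M,M'\rangle_\rho},\qquad \mathcal E_N(S;\rho)=\inf_{\mu\text{ on }S}\mathcal E_N(\mu;\rho).$$

The empty set has infinite energy.

**Lemma 1.** For every prior $\mu$, the following hold.

- (a) The map $N\mapsto\mathcal E_N(\mu;\rho)$ is nondecreasing and convex, and equals $1$ at $N=0$.
- (b) For every integer $n\ge0$, we have $1+\chi^2(P_\mu^n\|\rho^{\otimes n})\le\mathcal E_n(\mu;\rho)$.
- (c) Suppose that on the support of $\mu$ the functions $u_M$ lie in a space of dimension $k$ and satisfy $\mathbb E_\rho u_M^2\ge c$. Then $\mathcal E_N(\mu;\rho)\ge1+N^2c^2/(2k)$.

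Part (b) is the second-moment method: a set with energy close to $1$ cannot be distinguished from $\rho$.

## 3 Framework: DMOF with Bounded Likelihood Ratios

A DMOF consists of a model class $\mathcal M$, a decision space $\Pi$ and a bounded loss $\mathcal L:\mathcal M\times\Pi\to[0,\infty)$. The learner receives i.i.d. observations from $P_{M^\star}$ for an unknown $M^\star\in\mathcal M$. Both $\mathcal M$ and $\Pi$ may be infinite, and different models may share an observation law. Let $\mathrm{co}(\mathcal M)$ denote the set of finite mixtures of the laws $P_M$.

**Assumption 1.** There is a $\beta\ge1$ such that $P_M(x)\le\beta P_{M'}(x)$ for all $M,M'\in\mathcal M$ and $x\in\mathcal X$.

We make this assumption throughout, and discard observations of probability zero. For $\rho\in\mathrm{co}(\mathcal M)$, it implies that $P_M\le\beta\rho$, and that both $u_M$ and the overlaps take values in $[-1,\beta-1]$.

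**Example 1 (Offline RL).** Let an observation be a transition $(s,a,r,s')$, with $(s,a)$ drawn from a fixed logging distribution. Assumption 1 holds if the conditional densities of $(r,s')$ at logged pairs are bounded above and below. It imposes no coverage condition and no restriction on unlogged pairs.

We call $\mathcal L$ a *metric loss* if $\mathcal L(M,\pi)=d(g(M),\pi)$ for a separable metric $d$ on $\Pi$ and an arbitrary map $g:\mathcal M\to\Pi$. This covers OPE, uniform evaluation of a policy class, and value-function estimation. With the discrete metric, it also covers identification of a unique optimal policy.

**Definition 2 (Hidden Loss Coefficient).** Let $\mathcal M(\pi,\varepsilon)=\{M:\mathcal L(M,\pi)>\varepsilon\}$. For $V>1$, the pair $(\pi,\varepsilon)$ is *$(N,V)$-safe at $\rho$* if

$$\mathcal E_N(\mathcal M(\pi,\varepsilon);\rho)\ge V .$$

For $A\subseteq\mathrm{co}(\mathcal M)$, define

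$$\mathrm{HLC}_{N,V}(A)=\sup_{\rho\in A}\ \inf\{\varepsilon\ge0:\ (\pi,\varepsilon)\text{ is $(N,V)$-safe at $\rho$ for some }\pi\}.$$

We omit $V$ when $V=5/4$.

As in the OEC, an adversary picks a reference, the learner picks a decision, and the adversary responds. The difference is that the response is a *prior*. Each of its models may be far from $\rho$, provided that their mixture is hidden.

**Remark 1.** Let $\omega_\rho(r)=\inf_\pi\sup\{\mathcal L(M,\pi):\chi^2(P_M\|\rho)<r\}$, with $\sup\emptyset=0$. For a finite class,

$$\omega_\rho\Big(\frac{\log V}N\Big)\le \mathrm{HLC}_{N,V}(\{\rho\})\le\omega_\rho\Big(\frac{\log(V|\mathcal M|^2)}N\Big).$$

The first inequality uses point priors, and the second keeps only the diagonal term of the heaviest atom. Thus HLC lies between the two-point bound and the union bound.

## 4 Algorithm: Decide and Refute (DAR)

### 4.1 Turning Large Energy into a Test

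Lemma 1(b) has no direct converse, because a large second moment can be caused by rare events. The next theorem shows that when *every* prior on $S$ has large energy, a test exists nonetheless.

**Theorem 1.** Let $\rho\in\mathrm{co}(\mathcal M)$, and let $S\subseteq\mathcal M$ be nonempty with $\mathcal E_N(S;\rho)\ge V>1$. Let $\kappa\ge6$ satisfy $\kappa\log V\ge5$, and let $m\ge16\kappa^2\beta N$ be an integer. Then there are a prior $\mu$ on $S$ and an $\eta\in(0,1/(48\beta)]$ such that the statistic

$$\Lambda=\mathbb E_{M'\sim\mu}\prod_{i=1}^m\big(1+\eta\,\xi_i\,u_{M'}(x_i)\big),\tag{1}$$

where the $\xi_i$ are independent fair $\{0,1\}$-valued coins, satisfies

$$\mathbb E_\rho\Lambda=1\qquad\text{and}\qquad\big(\mathbb E_{M}\Lambda^{-1/2}\big)^2\le e^5V^{1-\kappa}\quad\text{for every }M\in S.$$

The prior $\mu$ nearly minimizes the energy at the scale $s\le N$ where $\mathcal E_s(S;\rho)=V$, and $\eta=2\kappa s/m$. For finite $S$, finding $\mu$ is a convex quadratic program.

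The factor $\eta$ shrinks each alternative toward $\rho$. This multiplies the signal by $\eta$ and the fluctuations by $\eta^2$, and the difference is what removes the union bound.

### 4.2 Instance-dependent Guarantee of DAR

DAR maintains a reference and picks a decision that is safe there. If the decision is bad for $M^\star$, then (1) predicts fresh data better than the reference does, so its predictions can be used to improve the reference.

> **Input:** $N\ge1$, $\delta\in(0,1)$, a tolerance $\zeta>0$, a reference $\rho_1\in\mathrm{co}(\mathcal M)$ and $D>0$.
>
> Set $w=\delta/4$, $\kappa=31+5\log(1/w)$, $m=\lceil16\kappa^2\beta N\rceil$ and $T=\lceil2mD/\delta\rceil$.
>
> For $t=1,\dots,T$:
>
> 1. **Decide.** Choose $(\pi_t,\varepsilon_t)$ that is $(N,5/4)$-safe at $\rho_t$, with $\varepsilon_t\le\mathrm{HLC}_N(\{\rho_t\})+\zeta$.
> 2. **Refute.** If $\mathcal M(\pi_t,\varepsilon_t)$ is empty, set $\rho_{t+1}=\rho_t$. Otherwise take $(\mu,\eta)$ from Theorem 1 for this set and $\rho_t$. Using $m$ fresh observations and coins, compute
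>
> $$a_i(M)=w\mu(M)\prod_{l\le i}\big(1+\eta\xi_lu_M(x_l)\big),\qquad W_i=1-w+\sum_Ma_i(M),$$
>
> $$q_i=\rho_t+\eta\xi_i\sum_M\frac{a_{i-1}(M)}{W_{i-1}}(P_M-\rho_t),\qquad \rho_{t+1}=\frac1m\sum_{i=1}^mq_i .$$
>
> **Output** $(\hat\pi,\hat\varepsilon,\hat\rho)=(\pi_t,\varepsilon_t,\rho_t)$ for a uniformly random $t$.

**Theorem 2.** Suppose that $\rho_1$ is independent of the data used in the loop and that $\mathbb E\,\mathrm{KL}(P_{M^\star}\|\rho_1)\le D$. Then, for any loss, with probability at least $1-\delta$,

$$\mathcal L(M^\star,\hat\pi)\le\hat\varepsilon\le\mathrm{HLC}_N(\{\hat\rho\})+\zeta\le\mathrm{HLC}_N(\mathrm{co}(\mathcal M))+\zeta .$$

Moreover, $\mathbb E\,\mathrm{KL}(P_{M^\star}\|\hat\rho)\le2D$. Including initialization, DAR can be run with at most

- (a) $m+2m^2\log(e\beta)/\delta$ observations, for any class;
- (b) $m+2\big\lceil m\sqrt{2\log|\mathcal M|/\delta}\,\big\rceil$ observations, if $2\le|\mathcal M|<\infty$.

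The certificate $\hat\varepsilon$ is computed from the data. It depends on the coefficient only at a reference that stays near the real model.

## 5 Sharp Instance-dependent Convergence Rates

Fix an instance $M^\star$. A randomized rule *certifies* $(\pi,\varepsilon)$ at $M^\star$ if it accepts with probability at least $1-\delta$ under $M^\star$, and with probability at most $\delta$ under every $M\in\mathcal M(\pi,\varepsilon)$. The rule may be tailored to $M^\star$, but it must be sound on the whole class. Let $\mathrm{Cert}_{n,\delta}(M^\star)$ be the infimum of those $\varepsilon$ for which some $(\pi,\varepsilon)$ can be certified from $n$ observations.

**Theorem 3.** Let $\delta\le1/8$, $V=1/(2\delta)$ and $\rho=P_{M^\star}$. Every pair that can be certified from $n$ observations is $(n,V)$-safe at $\rho$. Conversely, every pair that is $(N,V)$-safe at $\rho$ can be certified from any $n\ge1600\beta N$ observations. Hence, for any loss,

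$$\mathrm{HLC}_{n,V}(\{\rho\})\ \le\ \mathrm{Cert}_{n,\delta}(M^\star)\ \le\ \mathrm{HLC}_{n/(1600\beta),\,V}(\{\rho\}).$$

There are no logarithmic factors. The proof uses only the one-sided bound $P_M\le\beta\rho$. It therefore determines, up to a factor $O(\beta)$, the sample complexity of testing any distribution against any family of alternatives satisfying that bound.

**Remark 2 (Confidence Intervals for OPE).** For a metric loss, Theorem 3 also governs confidence balls with data-dependent centers. Suppose that a ball has coverage $1-\delta/2$ on the whole class, and radius at most $\varepsilon$ with probability $1-\delta/2$ at $M^\star$. Accepting when it has such a radius and contains $g(M^\star)$ certifies $(g(M^\star),2\varepsilon)$. Conversely, a certifying rule gives a valid confidence set: return the $\varepsilon$-ball around $\pi$ on acceptance, and $\Pi$ otherwise.

**Remark 3 (The Factor $\beta$ Is Necessary).** Let $\beta\ge2$ and $p\le1/2$, and test $\rho=\mathrm{Ber}(p/\beta)$ against $\mathrm{Ber}(p)$. The energy reaches $4$ at $N=O(1/(p\beta))$, whereas testing needs $\Omega(1/p)$ observations.

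### 5.1 Fast Rates in a Toy Case

Consider $d$ chains of horizon $H$, one of which is chosen uniformly at the start. The state carries a sign, initially $+1$. Step $h$ of chain $j$ multiplies it by an independent sign $y$ with mean $\theta_{j,h}\in[-\frac12,\frac12]$. The reward is the final sign, so the value is

$$J(\theta)=\frac1d\sum_{j=1}^d\prod_{h=1}^H\theta_{j,h}.$$

A logged transition reveals $(j,h,y)$ for a uniform pair $(j,h)$. The loss is $|J(\theta)-\pi|$ for $\pi\in[-1,1]$, and Assumption 1 holds with $\beta=3$.

**Proposition 1.** Let $H=2$, let $M^\star$ be the model $\theta=0$, and let $N\ge2\sqrt d$. Then

$$\frac{\sqrt d}{2N}\le\mathrm{HLC}_N(\{P_{M^\star}\})\le\frac{\sqrt d}N.$$

Here the two-point modulus is of order $1/N$, and estimating the model gives order $d/N$. The correct fast rate is neither of these.

**Remark 4.** Coverage alone does not give a $1/N$ rate. Take a uniformly logged two-armed Bernoulli bandit whose means $\frac12\pm\Delta$ are in unknown order. For $\Delta$ of order $N^{-1/2}$, every algorithm selects the worse arm with constant probability. The $1/N$ regret bound stated by Mao and Zhang (2024) for offline RL therefore needs further assumptions. Their argument applies to expectations of a fixed nonnegative trajectory loss, and regret is generally not of that form.

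## 6 Complementing the Upper Bounds with Lower Bounds

### 6.1 Minimax Lower Bounds via HLC

Let $n^\star(\varepsilon,\delta)$ be the smallest $n\ge1$ for which some algorithm using $n$ observations satisfies $\mathbb P_M(\mathcal L(M,\hat\pi)>\varepsilon)\le\delta$ for all $M\in\mathcal M$.

**Theorem 4.**

- (a) If the loss is a metric loss and $n\ge n^\star(\varepsilon,1/8)$, then $\mathrm{HLC}_{2n}(\mathrm{co}(\mathcal M))\le3\varepsilon$.
- (b) For any loss with $|\Pi|=K<\infty$, if $n\ge n^\star(\varepsilon,1/(3K))$, then $\mathrm{HLC}_{Kn}(\mathrm{co}(\mathcal M))\le\varepsilon$.

**Remark 5.** Part (a) does not extend to all losses. Let $\theta\in\{\pm1\}^d$ with $d\ge100$. An observation is a uniform index $i$ together with a sign that equals $\theta_i$ with probability $7/8$. The task is to name any index and its sign, under the 0–1 loss, so one observation suffices. At the uniform reference, however, the uniform prior on any decision's bad set has energy at most $\exp(N/d+N^2/(2d))$. This is below $5/4$ for all $N\le\sqrt d/2$.

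### 6.2 Comparing the Two Bounds

Define $N_\varepsilon=\inf\{N\ge1:\mathrm{HLC}_N(\mathrm{co}(\mathcal M))<\varepsilon\}$.

**Corollary 1.** There is a universal constant $c$ such that, for every metric loss and every $\varepsilon>0$,

$$\tfrac12N_{4\varepsilon}\ \le\ n^\star(\varepsilon,1/8)\ \le\ c\,\beta N_\varepsilon\cdot\min\Big\{\beta\log(e\beta)\,N_\varepsilon,\ \sqrt{\log(e|\mathcal M|)}\Big\}.$$

Thus a problem is learnable if and only if its HLC tends to zero. A family of problems with polynomially bounded $\beta$ is polynomially learnable if and only if $N_\varepsilon$ is polynomially bounded.

**Proposition 2.** For every $H\ge2$ and $d\ge1$, there is an OPE problem with $\beta=3$ and $\log|\mathcal M|\le dH$ such that, for all $0<\varepsilon<2^{-H}$,

$$N_\varepsilon\le\sqrt{8H^3d}\qquad\text{and}\qquad n^\star(\varepsilon,1/8)>d^{1-1/H}.$$

Fixing a large $H$ and letting $d\to\infty$ shows that neither the square nor the square root in Corollary 1 can be replaced by a smaller power.

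## 7 Conclusion

Under bounded likelihood ratios, overlaps of single observations determine the instance-dependent cost of certification up to constants. They also determine the learnability of evaluation and identification, for classes that need be neither convex nor finite.

Three limitations remain. First, $\beta$ can be exponential in the horizon if an observation is a whole trajectory. Second, a constant-factor minimax characterization needs a different coefficient, by Proposition 2. Third, for approximate policy optimization our upper bound holds, but our minimax lower bound loses a factor $|\Pi|$.

## A Useful Facts on Energy and Smoothing

**Proof of Lemma 1.** Expanding the exponential gives

$$\mathcal E_N(\mu;\rho)=1+\sum_{j\ge1}\frac{N^j}{j!}\big\|\mathbb E_\mu u_M^{\otimes j}\big\|_{L^2(\rho^{\otimes j})}^2,$$

which proves (a). For (b), note that $1+\langle M,M'\rangle_\rho\ge0$ and

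$$1+\chi^2(P_\mu^n\|\rho^{\otimes n})=\mathbb E_{\mu\otimes\mu}(1+\langle M,M'\rangle_\rho)^n .$$

For (c), the operator $\mathbb E_\mu u_M^{\otimes2}$ has rank at most $k$ and trace at least $c$. Its squared Hilbert–Schmidt norm is therefore at least $c^2/k$. ∎

The next lemma is a case of reverse hypercontractivity. We include a proof to fix the constants.

**Lemma 2.** Let $Q$ be a distribution and define $Uf=(f+\mathbb E_Qf)/2$. Let $f$ be a function of $m$ independent $Q$-distributed variables that is bounded above, bounded away from zero, and has mean $1$. Then

$$\mathbb E\big[1/U^{\otimes m}f\big]\le\mathbb Ef^2 .$$

*Proof.* Write $\|f\|_p=(\mathbb Ef^p)^{1/p}$. We first prove the homogeneous inequality

$$\|U^{\otimes m}f\|_{-1}\ge\|f\|_{1/2}.\tag{2}$$

For $m=1$, normalize $\mathbb Ef=1$, and put $z=(1+f)/2$ and $b=\mathbb E\sqrt f$. Since $(1+\sqrt f)^2\le2(1+f)$,

$$\mathbb E\frac1z=1+\mathbb E\frac{(z-1)^2}z=1+\mathbb E\frac{(f-1)^2}{2(1+f)}\le1+\mathbb E(\sqrt f-1)^2=3-2b\le b^{-2}.$$

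The last step is the AM–GM inequality applied to $b,b,b^{-2}$.

For $m>1$, split the variables as $(y,y')$, where $y$ is the first coordinate. Let $h$ be $f$ smoothed in $y'$ only. Then

$$\|U^{\otimes m}f\|_{-1}\ge\big\|\|h\|_{1/2,y}\big\|_{-1,y'}\ge\big\|\|h\|_{-1,y'}\big\|_{1/2,y}\ge\|f\|_{1/2}.$$

The first step is the case $m=1$, and the last is the induction hypothesis. The middle step is concavity of the power mean of order $-2$, applied to $\sqrt h$. This proves (2).

Finally, Hölder's inequality gives $1=\mathbb Ef\le(\mathbb E\sqrt f)^{2/3}(\mathbb Ef^2)^{1/3}$. Hence $1/\|f\|_{1/2}\le\mathbb Ef^2$. ∎

**Lemma 3.** Suppose that $S\ne\emptyset$ and $\mathcal E_N(S;\rho)\ge V>1$. For every $\gamma>0$, there are $s\in(0,N]$ and a prior $\mu$ on $S$ such that

$$\mathcal E_s(\mu;\rho)\le Ve^{\gamma}\qquad\text{and}\qquad\mathbb E_{M'\sim\mu}e^{s\langle M,M'\rangle_\rho}\ge Ve^{-\gamma}\quad\text{for all }M\in S.$$

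*Proof.* Each map $s\mapsto\log\mathcal E_s(\mu;\rho)$ is $\beta$-Lipschitz, and so is their infimum. The infimum vanishes at $s=0$, so $\mathcal E_s(S;\rho)=V$ for some $s\in(0,N]$.

For $\tau\in(0,1/2)$, choose $\mu$ with $\mathcal E_s(\mu;\rho)\le V+\tau^2$. Let $\phi(M)=\mathbb E_{M'\sim\mu}e^{s\langle M,M'\rangle_\rho}$. For $M\in S$, the prior $(1-\tau)\mu+\tau\delta_M$ has energy at least $V$, so

$$V\le(1-\tau)^2(V+\tau^2)+2\tau(1-\tau)\phi(M)+\tau^2e^{s\beta}.$$

It follows that $\phi(M)\ge V-\tau(1+e^{s\beta})$ for all $M\in S$. Taking $\tau$ small enough completes the proof. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 1

Apply Lemma 3 with $\gamma=1/(2(\kappa+1))$, and set $\eta=2\kappa s/m$. Since $m\ge16\kappa^2\beta s$,

$$\eta\le\frac1{8\kappa\beta}\le\frac1{48\beta},\qquad4m\eta^2\beta\le s.\tag{3}$$

The identity $\mathbb E_\rho\Lambda=1$ follows from $\mathbb E_\rho u_{M'}=0$.

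Fix $M\in S$. Write $r(M')=\langle M,M'\rangle_\rho$ and $\Delta=\mathbb E_M\Lambda^{-1/2}$. We will show that a large $\Delta$ forces $r$ to have a light upper tail under $\mu$, which Lemma 3 rules out.

**Step 1: Centering at $M$.** Let $y_i=x_i$ if $\xi_i=1$, and $y_i=\bot$ otherwise. The $y_i$ are i.i.d. with law $Q=\frac12P_M+\frac12\delta_\bot$. Define

$$v_{M'}(x)=u_{M'}(x)\quad(x\in\mathcal X),\qquad v_{M'}(\bot)=-r(M').$$

Then $\mathbb E_Qv_{M'}=0$ and $|v_{M'}|\le\beta$. Let $u$ be a finite linear combination of the $u_{M'}$, and let $v$ be the same combination of the $v_{M'}$. Then

$$\mathbb E_Qv^2=\tfrac12\mathbb E_{P_M}u^2+\tfrac12(\mathbb E_{P_M}u)^2\le\beta\,\mathbb E_\rho u^2 .$$

So the kernel $G(M',M'')=\mathbb E_Q[v_{M'}v_{M''}]$ satisfies $0\preceq G\preceq\beta\langle\cdot,\cdot\rangle_\rho$ in the positive semidefinite order. By the Schur product theorem, this order is preserved by entrywise powers. Expanding the exponential and using (3) gives, for every prior $\nu$,

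$$\mathbb E_{\nu\otimes\nu}\,e^{4m\eta^2G}\le\mathcal E_s(\nu;\rho).\tag{4}$$

**Step 2: A centered mixture is rarely small.** Fix $t\ge0$ such that $A=\{M':s\,r(M')\ge t\}$ has $\mu(A)>0$, and let $\nu=\mu(\cdot\mid A)$. Put

$$f=\mathbb E_{M'\sim\nu}\prod_i\big(1+2\eta v_{M'}(y_i)\big),\qquad Z=\mathbb E_{M'\sim\nu}\prod_i\big(1+\eta v_{M'}(y_i)\big).$$

By (3), all factors lie in $[\frac12,\frac32]$. Moreover, $\mathbb Ef=1$ and $Z=U^{\otimes m}f$. Lemma 2, inequality (4) and the bound $\nu\le\mu/\mu(A)$ give

$$\mathbb E\frac1Z\le\mathbb Ef^2=\mathbb E_{\nu\otimes\nu}(1+4\eta^2G)^m\le\mathcal E_s(\nu;\rho)\le\frac{Ve^\gamma}{\mu(A)^2}.\tag{5}$$

**Step 3: A tail bound for the overlap.** Let $k\sim\mathrm{Bin}(m,1/2)$ be the number of indices with $y_i=\bot$. For $M'\in A$, each such index contributes to $Z$ the factor $1-\eta r(M')\le1-\eta t/s$. Therefore

$$Z\le(1-\eta t/s)^k\,\Lambda/\mu(A).$$

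We also have $\mathbb E(1-\eta t/s)^k=(1-\eta t/(2s))^m\le e^{-\kappa t}$. By the Cauchy–Schwarz inequality and (5),

$$\Delta^2\le\frac1{\mu(A)}\,\mathbb E\big[(1-\eta t/s)^k\big]\,\mathbb E\frac1Z\le\frac{Ve^{\gamma-\kappa t}}{\mu(A)^3}.$$

Setting $t_0=\kappa^{-1}\log(Ve^\gamma/\Delta^2)$, we obtain

$$\mu(s\,r\ge t)\le e^{-\kappa(t-t_0)/3}\qquad\text{for all }t\ge0.\tag{6}$$

**Step 4: Conclusion.** Let $t_1=\max\{t_0,0\}$. By Lemma 3 and (6),

$$Ve^{-\gamma}\le\mathbb E_\mu e^{sr}\le e^{t_1}+\int_{t_1}^\infty e^te^{-\kappa(t-t_1)/3}\,dt=\frac{\kappa}{\kappa-3}\,e^{t_1}.$$

For $\kappa\ge6$, we have $\kappa\log\frac\kappa{\kappa-3}\le6\log2<4.2$. Hence

$$\kappa t_1\ge\kappa\log V-\kappa\gamma-4.2>0,$$

and so $t_1=t_0$. Finally,

$$\Delta^2=Ve^{\gamma-\kappa t_0}\le V^{1-\kappa}e^{(\kappa+1)\gamma+4.2}\le e^5V^{1-\kappa}.\qquad∎$$

### B.2 Proof of Theorem 2

Write $P=P_{M^\star}$. Each $q_i$ is a convex combination of $\rho_t$ and finitely many laws $P_M$, so all references lie in $\mathrm{co}(\mathcal M)$. Let $F_t$ be the event $\{\mathcal L(M^\star,\pi_t)>\varepsilon_t\}$, and let $\mathbb E_t$ denote expectation conditional on the past at the start of round $t$. We claim that

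$$\mathbb E_t\,\mathrm{KL}(P\|\rho_{t+1})\le\mathrm{KL}(P\|\rho_t)-\frac{\mathbf 1_{F_t}-2w}m.\tag{7}$$

If $\mathcal M(\pi_t,\varepsilon_t)$ is empty, then $F_t$ does not occur and (7) is immediate.

Otherwise, $W_0=1$ and $q_i(x_i)/\rho_t(x_i)=W_i/W_{i-1}$. The observation $x_i$ is independent of $q_i$. By convexity of the KL divergence,

$$\mathbb E_t\,\mathrm{KL}(P\|\rho_{t+1})\le\frac1m\sum_i\mathbb E_t\,\mathrm{KL}(P\|q_i)=\mathrm{KL}(P\|\rho_t)-\frac{\mathbb E_t\log W_m}m.$$

Since $W_m=1-w+w\Lambda$, we always have $\log W_m\ge\log(1-w)\ge-2w$.

On $F_t$, Theorem 1 applies to $M^\star$. Jensen's inequality and $\log(5/4)\ge1/5$ then give

$$\mathbb E_t\log W_m\ge\log w-2\log\mathbb E_t\Lambda^{-1/2}\ge\log w+\frac{\kappa-1}5-5=1.$$

This proves (7).

Summing (7) over $t$ yields

$$\frac1T\sum_{t=1}^T\mathbb P(F_t)\le\frac{mD}T+2w\le\delta,$$

which proves the loss bound. Since $T-1\le2mD/\delta$, (7) also gives $\mathbb E\,\mathrm{KL}(P\|\rho_t)\le D+2w(T-1)/m\le2D$ for every $t\le T$.

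The loop uses at most $mT\le m+2m^2D/\delta$ observations. For (a), take any $\rho_1\in\mathrm{co}(\mathcal M)$ and $D=\log(e\beta)$.

For (b), set aside $n_0=\lceil m\sqrt{2\log|\mathcal M|/\delta}\,\rceil$ observations. Following Yang and Barron (1999), let $\rho_1$ be the average of the $n_0$ successive Bayes predictive distributions under the uniform prior $\mu_0$ on $\mathcal M$. Convexity and the chain rule give

$$\mathbb E\,\mathrm{KL}(P\|\rho_1)\le\frac{\mathrm{KL}(P^{\otimes n_0}\|P_{\mu_0}^{n_0})}{n_0}\le\frac{\log|\mathcal M|}{n_0}.$$

With $D=\log|\mathcal M|/n_0$, the loop uses at most $m+n_0$ further observations. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Theorem 3

Let $S=\mathcal M(\pi,\varepsilon)$. Both claims are trivial if $S$ is empty.

Suppose that a rule certifies $(\pi,\varepsilon)$ from $n$ observations, and let $\psi\in[0,1]$ be its rejection probability given the data. For any prior $\mu$ on $S$, the Cauchy–Schwarz inequality and Lemma 1(b) give

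$$(1-\delta)^2\le(\mathbb E_{P_\mu^n}\psi)^2\le\mathbb E_{\rho^{\otimes n}}[\psi^2]\;\mathcal E_n(\mu;\rho)\le\delta\,\mathcal E_n(\mu;\rho).$$

Hence $\mathcal E_n(S;\rho)\ge1/(2\delta)$.

Conversely, suppose that $\mathcal E_N(S;\rho)\ge V$ and $n\ge1600\beta N$. Since $V\ge4$, Theorem 1 applies with $\kappa=10$ and $m=n$. Accept if and only if $\Lambda<1/\delta$. By Markov's inequality, the rule rejects under $\rho$ with probability at most $\delta$. For $M\in S$,

$$\mathbb P_M(\Lambda<1/\delta)\le\delta^{-1/2}\,\mathbb E_M\Lambda^{-1/2}\le\sqrt{2^9e^5}\,\delta^4\le\delta,$$

because $\sqrt{2^9e^5}<8^3$ and $\delta\le1/8$. Taking infima over $(\pi,\varepsilon)$ gives the displayed bounds. ∎

### C.2 Proof of Proposition 1

In the chain family, a mixture of observation laws is again such a law, with some parameter $\bar\theta$. At that reference,

$$\langle\theta,\theta'\rangle_\rho=\frac1{dH}\sum_{j,h}\frac{(\theta_{j,h}-\bar\theta_{j,h})(\theta'_{j,h}-\bar\theta_{j,h})}{1-\bar\theta_{j,h}^2},\tag{8}$$

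and the functions $u_\theta$ lie in a space of dimension $dH$. In this proposition, $H=2$ and $\bar\theta=0$.

For the upper bound, take $\pi=0$ and $\varepsilon=\sqrt d/N$. Every bad model satisfies $\langle\theta,\theta\rangle_\rho\ge|J(\theta)|>\varepsilon$. By Lemma 1(c), the bad set has energy at least $1+N^2\varepsilon^2/(4d)=5/4$.

For the lower bound, let $a=\sqrt d/(2N)\le1/4$. Fix $\sigma\in\{\pm1\}$, draw the $\theta_{j,1}$ independently and uniformly from $\{\pm\sqrt a\}$, and set $\theta_{j,2}=\sigma\theta_{j,1}$. Under this prior $J(\theta)=\sigma a$, and the energy is

$$\cosh(Na/d)^d\le e^{N^2a^2/(2d)}=e^{1/8}<5/4.$$

Every $\pi$ is at distance at least $a$ from one of $\pm a$. Hence no pair with $\varepsilon<a$ is safe. ∎

## D Missing Proofs in Section 6

### D.1 Proof of Theorem 4

Fix $\rho\in\mathrm{co}(\mathcal M)$ and an algorithm with the stated guarantee.

**(a)** Recall that $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. By Lemma 1(b),

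$$\mathcal E_{2n}(\mu;\rho)<5/4\quad\Longrightarrow\quad\mathrm{TV}(P_\mu^{2n},\rho^{\otimes2n})<1/4.\tag{9}$$

If no prior on $\mathcal M$ satisfies the left side, then every pair is safe and there is nothing to prove.

Otherwise, take such a prior $\mu$. Run the algorithm independently on the two halves of $2n$ observations, obtaining $\hat\pi$ and $\hat\pi'$. Under every model, $d(\hat\pi,\hat\pi')\le2\varepsilon$ with probability at least $3/4$. By (9), this event has probability at least $1/2$ under $\rho$. The two outputs are independent under $\rho$, so some $\pi_0$ satisfies

$$\mathbb P_\rho\big(d(\hat\pi,\pi_0)\le2\varepsilon\big)\ge1/2.$$

Under any $M\in\mathcal M(\pi_0,3\varepsilon)$, the same event implies $\mathcal L(M,\hat\pi)>\varepsilon$, so it has probability at most $1/8$. Every mixture over $\mathcal M(\pi_0,3\varepsilon)$ is therefore at total variation distance at least $3/8$ from $\rho^{\otimes2n}$. By (9), the pair $(\pi_0,3\varepsilon)$ is $(2n,5/4)$-safe at $\rho$.

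**(b)** Under $\rho$, the algorithm outputs some $\pi_0$ with probability $p\ge1/K$. Under any prior $\mu$ on $\mathcal M(\pi_0,\varepsilon)$, it outputs $\pi_0$ with probability at most $1/(3K)\le p/3$. By data processing,

$$\chi^2(P_\mu^n\|\rho^{\otimes n})\ge\frac{(2p/3)^2}p\ge\frac4{9K}.$$

Lemma 1(b) and the convexity in Lemma 1(a) give $\mathcal E_{Kn}(\mu;\rho)\ge1+4/9>5/4$. ∎

### D.2 Proof of Corollary 1

For $n=n^\star(\varepsilon,1/8)$, Theorem 4(a) gives $\mathrm{HLC}_{2n}(\mathrm{co}(\mathcal M))<4\varepsilon$. Hence $N_{4\varepsilon}\le2n$.

For the upper bound, Lemma 1(a) shows that HLC is nonincreasing in $N$. It is therefore below $\varepsilon$ at $N=2N_\varepsilon$. Apply Theorem 2 with this $N$, with $\delta=1/8$, and with $\zeta$ small enough. Then $m=O(\beta N_\varepsilon)$, and parts (a) and (b) of that theorem give the two terms in the minimum. ∎

### D.3 Proof of Proposition 2

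Use the chain family of Section 5.1. For $\sigma\in\{\pm1\}$, let $\mathcal M_\sigma$ be the set of $\theta\in\{\pm\frac12\}^{d\times H}$ such that $\prod_h\theta_{j,h}=\sigma2^{-H}$ for every $j$. Let $\mathcal M=\mathcal M_+\cup\mathcal M_-$. The value on $\mathcal M_\sigma$ is $\sigma2^{-H}$, and $\log|\mathcal M|\le dH$.

**Bounding the coefficient.** Fix $\rho\in\mathrm{co}(\mathcal M)$. Models $\theta\in\mathcal M_+$ and $\theta'\in\mathcal M_-$ differ in at least one coordinate of every chain. By (8),

$$\|u_\theta-u_{\theta'}\|_{L^2(\rho)}^2\ge1/H.$$

By the triangle inequality, there is a $\sigma$ such that $\|u_\theta\|_{L^2(\rho)}^2\ge1/(4H)$ for all $\theta\in\mathcal M_\sigma$. Lemma 1(c) gives

$$\mathcal E_N(\mathcal M_\sigma;\rho)\ge1+\frac{N^2}{32H^3d},$$

and the right side equals $5/4$ at $N=\sqrt{8H^3d}$. The pair $(-\sigma2^{-H},0)$ is then safe at $\rho$. Hence $\mathrm{HLC}_N(\mathrm{co}(\mathcal M))=0$.

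**Bounding the sample complexity.** Put the uniform prior on each $\mathcal M_\sigma$. Under either prior, the chains are independent, and any $H-1$ coordinates of a chain are independent and uniform. Conditional on the logged indices $(j,h)$, the two data distributions therefore coincide unless some chain has been logged at all $H$ steps. For $n\le d^{1-1/H}$, this has probability at most

$$d\Big(\frac n{dH}\Big)^H\le H^{-H}\le\frac14 .$$

An estimate with error below $2^{-H}$ determines $\sigma$. Thus every algorithm fails with probability at least $3/8$ under some model. ∎
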